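# Depth-limited solving without common knowledge: a square-root law for games with private glimpses

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongest agents for dark chess score the leaves of a depth-limited search with a function of the position alone, and they discard old history. Both steps are unsound in general. The informal defense is that hidden information in such games is short-lived. We determine how far this defense goes in one model of short-lived information. Consider a two-player zero-sum game with $T$ stages and a terminal payoff in $[0,1]$. Suppose that after every stage, whatever has happened, each player privately sees the position with probability at least $\rho$. The position need never again become common knowledge.

For $d\le T$, we give an agent that solves only depth-$d$ games rooted at single positions and forgets everything more than $d$ stages old. Given exact position values, its exploitability is at most $13\sqrt{T/\rho}/d$, regardless of the numbers of positions, actions and observations. For $\rho\le 1/2$ and $d\le T/15$, this rate, capped at 1, is optimal up to a constant factor, even among agents that also have $d$ bits of general memory. If the glimpses were public, depth logarithmic in $T$ would suffice.

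For constant $\rho$ and constant accuracy, we obtain an algorithm that solves such a game $\Gamma$ in time $|\Gamma|^{O(\sqrt T)}$. For $\rho\le1/2$ and small constant error, this exponent is optimal under the exponential time hypothesis. Finally, if the players instead see the position on alternating stages, depth linear in $T$ can be necessary.

## 1 Introduction

*Depth-limited search* in a perfect-information game needs only the current position and a number at each leaf. With imperfect information, neither is enough. The value of a leaf depends on what the players believe there. Those beliefs depend on earlier beliefs, and so on back to the start of the game. Sound methods handle this by decomposing the game where something is common knowledge [3, 4, 11, 15].

Zhang and Sandholm [20] studied games in which that decomposition is useless because too little is common knowledge. Their theorems concern the *width* of the search. Their dark chess agent also limits its *depth*: it evaluates leaves by position, merges transpositions, and in effect assumes that the opponent knew the exact state $d$ steps ago. They expected this to work at sufficient depth, noting that information in dark chess is transient, but gave no guarantee. Their later superhuman agent also evaluates leaves by position [21].

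We ask how deep such a search must be. We model transience by *private glimpses*: after each stage, each player sees the position with probability at least $\rho$, and the opponent need not know whether she did. Old observations can still matter to a player who sees the position, because they tell her what the opponent believes.

For two-player zero-sum games with $T$ stages and payoffs in $[0,1]$, we prove the following.

1. Depth $O(\sqrt{T/\rho}/\varepsilon)$ suffices for exploitability $\varepsilon$, given accurate position values (Theorem 5). The agent chooses at which of its glimpses to forget the past, and it is slightly risk-seeking at the leaves.
2. Suitable leaf values can be computed by the same search. This solves the game to accuracy $\varepsilon$ in time $|\Gamma|^{O(\sqrt{T/\rho}/\varepsilon)}$ (Theorem 6). The standard linear program takes time $|\Gamma|^{O(T)}$.
3. For $\rho\le1/2$, the square root cannot be improved. This holds unconditionally for depth and memory (Theorem 7), and under the exponential time hypothesis for running time (Theorem 8).
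4. Seeing the position often is not enough by itself. If the players see it on alternating stages, the required depth can be linear in $T$ (Proposition 9).

For constant $\rho$ and $\varepsilon$, the worst-case depth is therefore as follows.

| When the position is seen | Depth |
|---|---|
| publicly, with probability $\rho$ at every stage | $O(\log T)$ |
| privately, with probability $\rho\le 1/2$ at every stage | $\Theta(\sqrt T)$ for small $\varepsilon$ |
| by the two players on alternating stages | $\Theta(T)$ for small $\varepsilon$ |

To our knowledge, Theorem 5 is the first guarantee at depth $o(T)$ for search with position values in a class of undiscounted games that need have no public information. Dark chess itself does not satisfy our hypothesis, and our agent differs from those of [20, 21].

## 2 Notation and definitions

A *game* $\Gamma$ between a maximizer $\oplus$ and a minimizer $\ominus$ consists of:

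1. disjoint finite sets $S_1=\{s_1\},S_2,\dots,S_{T+1}$ of *positions*;
2. finite sets of actions and observations for each player;
3. a *transition law* $P(s',o^\oplus,o^\ominus\mid s,a,b)$, where $s\in S_t$ and $s'\in S_{t+1}$;
4. a *utility function* $u:S_{T+1}\to[0,1]$.

At each stage the players choose actions $a$ and $b$ simultaneously. Nature then draws the next position and one observation for each player. A player's *sequence* is the list of her own actions and observations so far, and her strategy may depend on all of it. Nodes of the game tree with the same position have the same future, so a position plays the role of a class of transpositions in [20]. We write $|\Gamma|$ for the bit length of the tables above.

Each observation consists of an arbitrary signal and a second component, which is either blank or the new position $s'$. In the latter case the player has a *glimpse* at the stage that is about to be played.

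**Definition 1.** A game is *$\rho$-transient* if, conditional on any possible $(s,a,b,s')$, each player has a glimpse with probability at least $\rho$.

The probability may depend on $(s,a,b,s')$. Glimpses may be arbitrarily correlated with the signals and with each other. In particular, the players need never have glimpses at the same stage.

Let $\Gamma_s$ be the game that starts at position $s$, with $s$ known to both players. Its value $V(s)$ is the *position value* of $s$. The *exploitability* of a $\oplus$-strategy is $V(s_1)$ minus its worst-case expected utility.

**Definition 2.** A strategy is *$d$-bounded* if it can be implemented with a memory of $d$ bits and a private random seed of any length, drawn before play. At each stage, the action and the next memory contents must be a function of the stage number, the seed, the current memory contents, and the $d+1$ most recent observations.

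Every strategy is equivalent to a $T$-bounded one. We use the fact that a finite zero-sum game with perfect recall has optimal behavior strategies, which can be computed in time polynomial in the size of its tree [10].

## 3 Depth-limited solving with common knowledge

We first review the closest earlier work. Safe resolving [4] works with all the nodes consistent with the public information. Sound depth-limited methods evaluate a public state together with both players' ranges [11, 15], or let the opponent choose among continuation strategies at the leaves [3]. Brown, Sandholm and Amos [3] show that one number per node does not suffice in general. Several methods avoid enumerating public states [13, 18, 20, 21], but they do not bound the error caused by using position values and forgetting the past.

If the position is *publicly* announced with probability at least $\rho$ after each stage, the problem is easy. The game decomposes exactly at the announcements. Some gap between announcements exceeds $d$ with probability at most $T(1-\rho)^d$, so depth $\rho^{-1}\ln(T/\varepsilon)$ suffices.

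Related positive results also rest on having one decision maker or on shared information. With one decision maker, informative observations give short-memory policies [8], and occasional revelation of the state gives decidability results [2]. Definition 1 is a quantitative two-player version of such a revelation condition. For games, Liu and Zhang [14] obtain quasi-polynomial algorithms under information sharing. Chatterjee et al. [5] approximate long-run values under public signals and a Doeblin condition.

Rubinstein [17] showed that many orders of mutual knowledge need not substitute for common knowledge. In zero-sum games, Gensbittel, Pęski and Renault [7] showed that the distinction has little effect on the value when both players almost certainly know the state. In our setting, each player may be ignorant most of the time.

## 4 Depth-limited solving with private glimpses

Our starting point is that a player can treat a few of her private observations as though they were public. Doing so uses them up. But the number of glimpses fluctuates by about $\sqrt{\rho T}$ anyway, so using up far fewer than that is nearly free. The same statistical fact underlies the square-root law of covert communication [1].

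The simplest form of the idea applies to any feature of the position. Fix a game, a function $\phi$ on its positions, and $0<\rho<1$. Define $\Gamma(\kappa)$ by tossing three independent coins after each stage. With probability $\rho$, $\oplus$ is privately told $\phi(s')$. With probability $\rho$, $\ominus$ is privately told $\phi(s')$. With probability $\kappa$, it is announced to both.

**Proposition 3.** *For $0\le\kappa\le\rho/2$, the values of $\Gamma(\kappa)$ and $\Gamma(0)$ differ by at most $\kappa\sqrt{T/(2\rho)}$.*

*Proof.* In $\Gamma(0)$, let $\oplus$ relabel each private message as an announcement with probability $\kappa/\rho$. When she does, she tosses a fresh $\rho$-coin to decide whether to pretend that she also received it privately. She feeds the result to an optimal strategy for $\Gamma(\kappa)$.

Any $\ominus$-strategy in $\Gamma(0)$ is a strategy in $\Gamma(\kappa)$ that ignores announcements. The simulated coins have the correct law, with one exception: given no announcement, $\oplus$'s private coin has bias $\rho'=(\rho-\kappa)/(1-\kappa)$. The relative entropy per stage is therefore at most
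$$\frac{(\rho-\rho')^2}{\rho(1-\rho)}=\frac{\kappa^2(1-\rho)}{\rho(1-\kappa)^2}\le\frac{\kappa^2}{\rho}.$$
By Pinsker's inequality, $\oplus$ loses at most $\kappa\sqrt{T/(2\rho)}$. The argument for $\ominus$ is symmetric. ∎

The two players simulate different announcements and never have to agree on them. This is where the zero-sum assumption is used. Proofs of the remaining results are in the appendix.

### 4.1 Safety by cutting at glimpses

We now turn this idea into a search procedure. To avoid a special case at the end of the game, append $d$ idle stages. From stage $T+1$ on, both players see the position, and its value remains the final utility.

**Definition 4.** For a nonterminal position $s$, the *search game* $\Gamma[s]$ is $\Gamma_s$ with the following changes. The *age* is the number of stages played since $s$. Whenever $\oplus$ has a glimpse at an age $j\in\{1,\dots,d\}$, she may *cut*, which ends the game. If she does not cut by age $d$, the game ends in a *timeout*.

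Let $\tilde u$ be an evaluation function with $|\tilde u(s)-V(s)|\le\eta$ for all $s$. Set
$$\gamma=\frac{50\sqrt{T/\rho}}{d},\qquad \lambda=\frac{150}{\rho d^2}+\frac{6\gamma\eta}{d}.$$
A cut at age $j$ in position $s'$ pays $\exp(\gamma\tilde u(s')+\lambda j)$. A timeout pays $\exp(\lambda d)$.

The *cutting agent* starts by following an optimal strategy for $\Gamma[s_1]$. When that strategy cuts at $s'$, the agent discards its history and starts afresh with $\Gamma[s']$. After a timeout, it plays a fixed action for the rest of the game.

This agent is $d$-bounded. Its seed fixes a pure strategy for each search game, and its memory holds either the age or the fact that it has timed out.

**Theorem 5.** *In every $\rho$-transient game with $T$ stages, and for every $1\le d\le T$, the cutting agent has exploitability at most*
$$\frac{13\sqrt{T/\rho}}{d}+\frac{12\,\eta\,T}{d}.$$
*The same payoff guarantee holds if the opponent is told the whole history at every cut.*

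Thus it is nearly safe to assume that the opponent recently knew the exact state, provided that the agent chooses when. Each subgame has a single root, so no common-knowledge closure is ever constructed.

The exponential leaf payoff makes the losses add up favorably. A cut can be costly only to the extent that the position value fluctuates, and a convex payoff credits the agent for that fluctuation. The term $\lambda j$ rewards it for cutting late.

### 4.2 An agent without a given value function

Theorem 5 assumes access to approximate position values. Backward induction over search games removes this assumption.

**Theorem 6.** *Given a $\rho$-transient game $\Gamma$ with rational data and $\varepsilon\in(0,1)$, one can compute its value to within $\varepsilon$, and a strategy of exploitability at most $\varepsilon$, in time $|\Gamma|^{O(\sqrt{T/\rho}/\varepsilon)}$.*

## 5 Why the square root is necessary

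One might expect that a player who sees the whole position half of the time has no use for old observations. The next theorem shows that she can need many of them.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. For all $0<\rho\le1/2$ and $1\le d\le T/15$, there is a $\rho$-transient game with $T$ stages in which every $d$-bounded $\oplus$-strategy has exploitability at least*
$$c\,\min\Big\{1,\ \frac{\sqrt{T/\rho}}{d}\Big\}.$$
*The game has $\mathrm{poly}(T)$ positions, actions and observations. Its glimpses occur independently with probability exactly $\rho$.*

The construction runs a second game whose state is never stored in the position. Instead, $\ominus$ carries that state from stage to stage, and $\oplus$ carries a key that authenticates it. The position holds only a score and data for checking both players.

A player who sees the position could forge a report. We therefore pay a bonus for proving that one has had a glimpse. If $\oplus$ claims it, she sends no key. If $\ominus$ alone claims it, he is checked against her key. Cheating then costs about one bonus.

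Over the whole game, the bonuses form a random walk of size $\sqrt{\rho T}$. Since utilities are bounded, each run of the inner game can have stakes of order $1/\sqrt{\rho T}$. There is room for about $T/d$ runs, which gives the bound.

The authentication follows Wegman and Carter [19] and Rabin and Ben-Or [16]. The use of competing players as the memory of a small referee goes back to Feige and Shamir [6]. The new ingredient is the bonus, which lets the construction survive exposure of the referee's entire state.

The same construction rules out faster algorithms of any kind. The *exponential time hypothesis* (ETH) [9] implies that 3SAT on $N$ variables cannot be decided in time $2^{o(N)}$.

**Theorem 8.** *Assume ETH, and fix a rational $\rho\in(0,1/2]$. No algorithm approximates the value of every $\rho$-transient game to within $1/4000$ in time $|\Gamma|^{o(\sqrt T)}$.*

If it is known in advance who will see the position, the construction needs no bonus, and a single run can have constant stakes.

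**Proposition 9.** *For all $1\le d\le T/15$, there is a $T$-stage game with the following two properties. After the first stage, $\oplus$ has a glimpse at every even stage and $\ominus$ at every odd stage. Every $d$-bounded $\oplus$-strategy has exploitability at least $1/8$.*

## 6 Conclusions and future research

In $\rho$-transient zero-sum games, search with accurate position values and bounded recall is nearly sound at depth of order $\sqrt{T/\rho}$. For $\rho\le1/2$, that depth is needed in the worst case. Whether the glimpses are common knowledge therefore makes the difference between depth $\log T$ and depth $\sqrt T$.

Several questions remain open.

1. Find a weaker hypothesis that covers dark chess, where visibility is determined by the position. It must exclude the game of Proposition 9.
2. Our lower bounds use signals that depend on the last transition. Determine the necessary depth when signals depend only on the new position.
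3. Combine cutting with knowledge-limited solving inside each search game, so that width and depth are limited together.

## A Proofs

The upper bounds rest on one lemma. It says that the two players, each stopping only at her own glimpses, can sample nearly the same distribution of positions.

**Lemma 10.** *In a $\rho$-transient game, fix a nonterminal position $s$ and a strategy profile in $\Gamma_s$. Let $s^j$ be the position at age $j$. Each player $i$ has a randomized stopping rule $\tau_i\in\{1,\dots,d,\infty\}$, which uses only her own sequence and stops only at her glimpses, such that:*

1. *$\Pr[\tau_i=\infty]\le 64/(\rho d)^2$ and $\mathbb E\min\{\tau_i,d\}\ge d/3$;*
2. *if each $Z_j$ is a real function of $s^j$ and $Z_\infty$ is a constant, then*
$$\ln\mathbb E\exp(Z_{\tau_\oplus})\ \ge\ \mathbb E Z_{\tau_\ominus}-\frac{48}{\rho d}.$$

*Proof.* *A reference clock.* Put $D=d+8/\rho$, and let $h_j=2/(D-j)\le\rho/4$ for $1\le j\le d$. Define
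$$w_j=\prod_{k\le j}(1-h_k)=\frac{(D-j-1)(D-j-2)}{(D-1)(D-2)}.$$
Since $D-2\ge d$, we have $(1-j/d)^2\le w_j\le (D-j)^2/d^2$. Hence
$$w_d\le\frac{64}{(\rho d)^2},\qquad \sum_{j=0}^{d-1}w_j\ge\frac d3,\qquad \sum_{j=1}^d w_jh_j^2\le\frac4d. \tag{1}$$
Also,
$$\sum_{j=1}^{d-1}\frac{2h_j^2}{\rho}\le\frac8\rho\sum_{m\ge1}\Big(\frac8\rho+m\Big)^{-2}\le1. \tag{2}$$
Let $R\in\{1,\dots,d,\infty\}$ be independent of the play, with $\Pr[R>j]=w_j$.

*The stopping rules.* Fix a player $i$. Let $H_j$ be her sequence just before the observation of age $j$ arrives, and put
$$q_j=\Pr[\text{she has a glimpse at age }j\mid H_j,s^j].$$
Transience gives $q_j\ge\rho$. When she has a glimpse, she knows $s^j$ and hence $q_j$. Let $\pi_j=h_j/q_j$ if she has a glimpse at age $j$, and $\pi_j=0$ otherwise. If she has not stopped earlier, she stops at age $j$ with probability $\pi_j$. Then
$$\pi_j\le\tfrac14,\qquad \mathbb E[\pi_j\mid H_j,s^j]=h_j,\qquad \mathbb E[\pi_j^2\mid H_j,s^j]\le h_j^2/\rho.$$

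Let $Y_j=(1-\pi_j)/(1-h_j)$ and $M_j=\prod_{k<j}Y_k$. Then $M_j$ is a positive function of $H_j$, and $\mathbb E[Y_j\mid H_j]=1$. For every position $s'$,
$$\Pr[\tau_i=j,\ s^j=s']=\mathbb E\big[w_{j-1}M_j\,\pi_j\,\mathbf 1\{s^j=s'\}\big]=\Pr[R=j]\;\mathbb E\big[M_j\mathbf 1\{s^j=s'\}\big].$$
Summing over $s'$ shows that $\tau_i$ has the law of $R$, so part 1 follows from (1). Put $N_i=M_R$ if $R\le d$, and $N_i=1$ otherwise. Then $\mathbb EN_i=1$, and for every $Z$ as in part 2,
$$\mathbb E Z_{\tau_i}=\mathbb E[N_iZ_R]. \tag{3}$$

*Two moment bounds.* We have
$$\mathbb E[Y_j^2\mid H_j]=1+\mathbb E\Big[\frac{(\pi_j-h_j)^2}{(1-h_j)^2}\,\Big|\,H_j\Big],\qquad \mathbb E[Y_j^{-1}\mid H_j]=1+\mathbb E\Big[\frac{(\pi_j-h_j)^2}{(1-h_j)(1-\pi_j)}\,\Big|\,H_j\Big].$$
Both denominators are at least $9/16$, so both moments are at most $1+2h_j^2/\rho$. By (2) and the inequality $e^z\le1+2z$ on $[0,1]$, both $\mathbb EM_j^2$ and $\mathbb EM_j^{-1}$ are at most $1+(4/\rho)\sum_{k<j}h_k^2$. Averaging over $R$ and using (1) gives
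$$\max\{\mathbb EN_i^2,\ \mathbb EN_i^{-1}\}\le 1+\frac{16}{\rho d}. \tag{4}$$

*The comparison.* By the Cauchy–Schwarz inequality,
$$\big(\mathbb Ee^{Z_R/2}\big)^2\le\mathbb E[N_\oplus e^{Z_R}]\cdot\mathbb EN_\oplus^{-1}.$$
Two applications of Jensen's inequality, under the probability measure with density $N_\ominus$, give
$$\ln\mathbb Ee^{Z_R/2}\ \ge\ \tfrac12\mathbb E[N_\ominus Z_R]-\mathbb E[N_\ominus\ln N_\ominus]\ \ge\ \tfrac12\mathbb E[N_\ominus Z_R]-\ln\mathbb EN_\ominus^2.$$
Combine these two inequalities, apply (3) to $e^Z$ and to $Z$, and use (4). This proves part 2. ∎

### A.1 Theorem 5

We may assume $13\sqrt{T/\rho}/d<1$, since otherwise there is nothing to prove. Then $\gamma<4$, and $\rho d>169T/d\ge169$.

Define the *outcome* of a search game to be $V(s')$ after a cut at $s'$, and $0$ after a timeout. Its *exact payoff* is $\exp(\gamma\cdot\text{outcome}+\lambda\cdot\text{age})$.

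*One search game.* Fix a root $s$ and a $\ominus$-strategy $y$ in $\Gamma[s]$. Extend $y$ arbitrarily to $\Gamma_s$, and let $x$ be optimal for $\oplus$ in $\Gamma_s$. Apply Lemma 10 to $(x,y)$, with $Z_j=\gamma V(s^j)+\lambda j$ and $Z_\infty=\lambda d$.

In $\Gamma_s$, player $\ominus$ could follow $y$ until $\tau_\ominus$ and then switch to an optimal strategy for the position he sees. Conditional on the whole history at the switch, this holds the expected utility to the value of that position. Since $x$ guarantees $V(s)$,
$$V(s)\le\mathbb E\big[V(s^{\tau_\ominus})\,\mathbf 1\{\tau_\ominus\le d\}\big]+\Pr[\tau_\ominus=\infty].$$
Part 1 of the lemma gives $\gamma\Pr[\tau_\ominus=\infty]\le256/(\rho d)^2\le2/(\rho d)$. Both parts together now give
$$\ln\mathbb E\exp(Z_{\tau_\oplus})\ \ge\ \gamma V(s)+\frac{\lambda d}{3}-\frac{50}{\rho d}\ =\ \gamma V(s)+2\gamma\eta.$$

Playing $x$ and cutting at $\tau_\oplus$ is a legal reply to $y$ in $\Gamma[s]$. Since $y$ was arbitrary, the minimax theorem shows that $\Gamma[s]$ has value at least $e^{\gamma V(s)+2\gamma\eta}$ under exact payoffs. The agent's leaf payoffs are within a factor $e^{\gamma\eta}$ of the exact ones. Its strategy therefore guarantees expected exact payoff at least $e^{\gamma V(s)}$.

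*The whole game.* Let $L_0=V(s_1)$. Let $L_k$ be the outcome of the $k$th search game, and let $t_k$ be the total age of the first $k$ search games. The process stops after a timeout, or after a cut at a terminal or idle position. Let $L$ be the last outcome. Then $L\in[0,1]$, and $L$ is at most the realized utility. The final total age is at most $T+d\le2T$.

Conditional on the whole history at a cut, the opponent's behavior until the next cut is a strategy in the new search game. This remains true if he is told that history. Hence $\exp(\gamma L_k+\lambda t_k)$ is a submartingale, and
$$\gamma V(s_1)-2\lambda T\ \le\ \ln\mathbb Ee^{\gamma L}\ \le\ \gamma\,\mathbb EL+\gamma^2/8.$$
The second inequality is Hoeffding's lemma. Therefore
$$V(s_1)-\mathbb EL\ \le\ \frac\gamma8+\frac{2\lambda T}{\gamma}\ =\ \frac{12.25\sqrt{T/\rho}}{d}+\frac{12\eta T}{d}. \tag{5}$$
∎

### A.2 Theorem 6

We may assume that $1/\varepsilon$ is an integer. Let $d=\lceil26\sqrt{T/\rho}/\varepsilon\rceil$. If $d>T$, solve the whole game tree.

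Otherwise, define $W$ by backward induction. On terminal and idle positions, $W$ is the utility. Elsewhere, $W(s)$ is the value of $\Gamma[s]$ when a cut at $s'$ pays $W(s')$ and a timeout pays $0$.

Consider an opponent who is told each cut and plays optimally in these games. He holds the cutting agent with $\tilde u=V$ and $\eta=0$ to $\mathbb EL\le W(s_1)$. Inequality (5) applies to this opponent, so $W(s_1)\ge V(s_1)-\varepsilon/2$.

The algorithm runs this recursion, rounding each value down to a multiple of $\varepsilon/(2T)$. By induction on the stage, the result $\widehat W$ satisfies $\widehat W(s_1)\ge W(s_1)-\varepsilon/2$. Chaining the optimal strategies found by the recursion guarantees $\widehat W(s_1)$ in $\Gamma$. Thus $V(s_1)-\varepsilon\le\widehat W(s_1)\le V(s_1)$. There is one search game per nonterminal position, and each has size $|\Gamma|^{O(d)}$. ∎

### A.3 Hiding a game from glimpses

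A *test* is a game with utilities in $\{0,1\}$, not necessarily transient. Player $\oplus$ *passes* if the utility is $1$, and *fails* otherwise.

**Lemma 11.** *Let $G$ be a test with $\ell$ stages. Let $0<\rho\le1/2$, $n\ge1$ and $T\ge n\ell+1$. There is a $T$-stage game $\Gamma$, with independent glimpses of probability $\rho$, such that:*

1. *if $\oplus$ has a strategy that always passes $G$, then $\Gamma$ has value at least $1/2$;*
2. *if $\ominus$ has a strategy in $G$ against which every $d$-bounded strategy fails with probability at least $1/4$, then he has a strategy in $\Gamma$ that holds every $d$-bounded strategy to*
$$\frac12-\frac1{1500}\min\Big\{1,\frac n{\sqrt{\rho T}}\Big\}.$$

*The numbers of positions, actions and observations are polynomial in $|G|$ and $T$. For fixed rational $\rho$, the game can be constructed in polynomial time.*

*Proof.* *Construction.* Encode the positions of $G$ in a field $F$ with $10\le|F|=O(|G|)$. The game $\Gamma$ has one setup stage, then $n$ *rounds* of $\ell$ stages each, and then idle stages. Each round is a fresh run of $G$.

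Before each stage of a round, let $z$ be the current position of $G$. Nature draws the following independently and uniformly:

- affine maps $f,g_\ominus:F\to F$;
- an affine map $g_\oplus:F^2\to F$;
- an element $\nu\in F$.

We identify $f$ with its two coefficients. Player $\oplus$ is told $(f,g_\oplus(f))$. Player $\ominus$ is told $(z,f(z),g_\ominus(z))$. Both also receive their current observations in $G$.

The position of $\Gamma$ consists of the stage number, $(g_\oplus,g_\ominus,\nu)$, and the score and record defined below. It contains neither $z$ nor $f$. Each player independently has a glimpse with probability $\rho$.

Each player then submits an action of $G$ and a *report*. A report is either *sealed* or a *claim*. The honest reports are:

| | without a glimpse (sealed) | with a glimpse (claim) |
|---|---|---|
| $\oplus$ | $(f,\ g_\oplus(f))$ | $\nu$ |
| $\ominus$ | $(z,\ g_\ominus(z))$ | $\nu$ and $(z,f(z))$ |

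A player may use either format, with any entries. Every report other than the honest one is a *deviation*. A claim is *correct* if it names $\nu$.

Player $i$ is *caught* if she makes an incorrect claim, or if she sends a sealed report $(m,c)$ with $g_i(m)\ne c$. In addition, $\ominus$ is caught if he makes a claim with pair $(z',c)$, player $\oplus$ sends a sealed report naming $f'$, and $f'(z')\ne c$.

A correct claim earns 10 points from the opponent. A player who is caught pays 10 points to the opponent. Nature then runs one stage of $G$ from the position reported by $\ominus$, reading an invalid position as some fixed valid one. If a round ends in failure, $\oplus$ pays one point.

The *score* is $\oplus$'s running total, and it changes by at most 21 per stage. Put $B_0=\lceil40\sqrt{\rho T}\rceil$ and $B=B_0+31n$. The first score of absolute value at least $B$ is stored as the *record*. Let $X$ be the record, or the final score if there is none. The utility is
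$$\frac12+\frac{X}{2(B+21)}\in[0,1].$$

*The cost of a deviation.* Define the *baseline* of a stage in a round as $10(\xi_\oplus-\xi_\ominus)$, where $\xi_i$ indicates that player $i$ has a glimpse. When both reports are honest, the points exchanged for reports equal the baseline. Otherwise they differ from it by at most 30.

Suppose that one player deviates and the other is honest. Condition on the play before the stage's fresh draws, and on the deviator's current observation and report. An honest $\oplus$ is never caught. An honest $\ominus$ can be caught only if he has a glimpse, which has probability at most $1/2$. So the honest player's expected fine is at most 5. We also use the fact that a uniform affine map takes independent uniform values at any two distinct points. There are three cases.

- *The deviator has no glimpse.* She is caught with probability at least $9/10$, and she makes a correct claim with probability at most $1/10$. Her expected gain over the baseline is at most $1-9+5=-3$.
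- *The deviator has a glimpse but makes no correct claim.* Her expected gain is at most $-10+5=-5$.
- *The deviator has a glimpse and makes a correct claim.* Then the deviator is $\ominus$, and his pair $(z',c)$ differs from $(z,f(z))$. With probability at least $1/2$, $\oplus$ has no glimpse. Independently, $f(z')\ne c$ with probability at least $9/10$. His expected gain is at most $-4.5$.

So every deviation costs at least 3 points in expectation.

Say that a stage *counts* if no record was stored before it. This is determined before the stage's fresh draws, so the baselines of the counting stages have total mean zero. Let $N_{\rm dev}$ and $N_{\rm fail}$ be the numbers of deviations and failures in counting stages.

*Part 1.* Let $\oplus$ report honestly and use her passing strategy in every round. A failure then requires a deviation in the same round, so $N_{\rm fail}\le N_{\rm dev}$. Hence $\mathbb EX\ge3\,\mathbb EN_{\rm dev}-\mathbb EN_{\rm fail}\ge0$.

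*Part 2.* Let $\ominus$ report honestly and use his strategy for $G$ afresh in every round. Fix a $d$-bounded $\oplus$-strategy. Then
$$\mathbb EX\le-\mathbb E[N_{\rm dev}+N_{\rm fail}]. \tag{6}$$
Call a round *bad* if it contains a deviation or ends in failure, whether or not its stages count. We claim that each round is bad with probability at least $1/4$.

Condition on the play before the round and on $\oplus$'s seed. Condition also on all the draws of $f,g_\oplus,g_\ominus,\nu,\xi_\oplus,\xi_\ominus$ for the round. Consider a shadow round with the same randomness, in which $\oplus$'s reports are overwritten by honest ones.

In the shadow round, the conditioning fixes everything she observes except her observations in $G$. Her actions therefore form a $d$-bounded strategy in $G$, and she fails with probability at least $1/4$. If the real round has no deviation, it coincides with the shadow round. This proves the claim.

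The baselines are independent, with mean zero and variance at most $200\rho$ each. Let $E$ be the event that all their partial sums have absolute value less than $B_0$. By Kolmogorov's inequality, $\Pr[E]\ge7/8$.

On $E$, the sum $N_{\rm dev}+N_{\rm fail}$ is at least the number of bad rounds. This is immediate if there is no record, since then every stage counts. If there is a record, then $B\le B_0+30N_{\rm dev}+n$, so $N_{\rm dev}\ge n$.

It follows that $\mathbb E[N_{\rm dev}+N_{\rm fail}]\ge n/4-n/8=n/8$. Moreover, $B+21\le93\max\{n,\sqrt{\rho T}\}$. Part 2 now follows from (6), since $16\cdot93<1500$. ∎

### A.4 Theorem 7

We use the standard indexing problem [12] as a test. Nature secretly draws $J$ uniformly from $\{1,\dots,12d\}$. It shows $\oplus$ independent uniform bits $\beta_1,\dots,\beta_{12d}$, one per stage. The position stores $J$ and, once it has been drawn, $\beta_J$. Nature then shows her $J$, and she passes if she names $\beta_J$. This takes $\ell=12d+2$ stages. With perfect recall she always passes.

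Fix a $d$-bounded strategy and its seed. Its answer is a function of $J$ and a string $Q$, which consists of its memory and the last $d$ bits shown. The string $Q$ has $2d$ bits and is a function of $\beta$ alone. Hence, with entropy measured in bits,
$$\frac1{12d}\sum_j H(\beta_j\mid Q)\ge\frac{12d-2d}{12d}=\frac56.$$
By Fano's inequality and concavity, the binary entropy of the failure probability is at least $5/6$. The binary entropy of $1/4$ is less than $0.82$, so the failure probability exceeds $1/4$.

Apply Lemma 11 with $n=\lfloor T/(15d)\rfloor\ge T/(30d)$, noting that $n\ell+1\le15dn\le T$. The two parts together give the theorem with $c=1/45000$. ∎

### A.5 Theorem 8

Take a 3SAT formula on $N\ge2$ variables. Split the variables into $k=O(N/\log N)$ groups of size at most $\log_2N$, where $k\le N$. Choose a prime $p\in[2N,4N]$, and encode the assignments to each group as distinct elements of $\mathbb F_p$.

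The test has $\ell=2k+1$ stages, and $\oplus$ observes nothing. Nature secretly draws $r\in\mathbb F_p$ uniformly.

1. Player $\oplus$ announces an assignment $\alpha_1,\dots,\alpha_k$, one group per stage, and $\ominus$ sees it.
2. Player $\ominus$ names a clause.
3. Player $\oplus$ announces a second assignment $\alpha'_1,\dots,\alpha'_k$.

She passes if $\alpha'$ satisfies the clause and $\sum_j(\alpha_j-\alpha'_j)r^j=0$. The position stores $r$, the running sum, the clause, and whether it has been satisfied so far. The test therefore has size $\mathrm{poly}(N)$.

If the formula is satisfiable, $\oplus$ always passes by announcing a satisfying assignment twice. Otherwise, let $\ominus$ name a clause violated by $\alpha$. She can then pass only if $\alpha'\ne\alpha$ and $r$ is a root of the resulting nonzero polynomial. Her announcements are independent of $r$, so this has probability at most $k/p\le1/2$.

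Apply Lemma 11 with $n=\ell$, $T=\ell^2+1$ and $d=T$. Then $n\ge\sqrt{\rho T}$. The value of $\Gamma$ is at least $1/2$ if the formula is satisfiable, and at most $1/2-1/1500$ otherwise. An approximation to within $1/4000$ distinguishes these cases. Since $|\Gamma|=\mathrm{poly}(N)$ and $\sqrt T=O(N/\log N)$, running time $|\Gamma|^{o(\sqrt T)}$ would be $2^{o(N)}$. ∎

### A.6 Proposition 9

Run one round of the indexing test of Section A.4, with the maps and signals of Lemma 11 but with no claims or score. Give $\oplus$ a glimpse at exactly the even stages, and $\ominus$ at exactly the odd stages after the first. The honest reports and the checks are as follows.

- *At an even stage*, $\ominus$ sends $(z,g_\ominus(z))$, and $\oplus$ sends no report. He is caught if his pair disagrees with $g_\ominus$.
- *At an odd stage*, $\oplus$ sends $(f,g_\oplus(f))$, and $\ominus$ sends $(z,f(z))$. She is caught if her pair disagrees with $g_\oplus$. Otherwise, he is caught if his pair disagrees with the map she sent.

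The first player to be caught loses, so the utility is then $0$ or $1$. If nobody is caught, the utility is $3/4$ for passing and $1/4$ for failing.

Each report is checked against a fresh map of which the sender knows only one value. So, against an honest opponent, a first deviation is caught with probability at least $9/10$. An honest $\oplus$ with perfect recall therefore guarantees $3/4$.

Now let $\ominus$ be honest, and let $\oplus$ be $d$-bounded. By the shadow argument in Lemma 11, she deviates or fails with probability at least $1/4$. Her expected utility is at most $1/10$ conditional on deviating, and it is $1/4$ if she fails without deviating. Her overall expected utility is therefore at most $\frac34-\frac14\cdot\frac12=\frac58$. ∎
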